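\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[A Sharp Volume Bound for Variable Observation]
{A Sharp Volume Bound for Variable Boundary Observation of the Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small a time-dependent boundary observation set can be for the Dirichlet wave equation in a bounded domain $\Omega\subset\R^d$, $d\geq2$, of class $C^2$ or convex. We prove that exact observability from a measurable set $\Sigma\subset\partial\Omega\times(0,T)$ forces $|\Sigma|>\kappa_d|\Omega|$, where $\kappa_d=|S^{d-1}|/|B^{d-1}|\sim\sqrt{2\pi d}$. Our main result is that $\kappa_d$ is the best constant valid for all domains. Arbitrarily close to any given domain we construct a non-convex analytic one with an observability set which nearly attains the bound. By contrast, the variable sets obtained by Agresti, Andreucci and Loreti with the multiplier method always have measure greater than $2d|\Omega|$. On the ball we show that no observability set has measure less than $2d|\Omega|$.
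\end{abstract}

\maketitle

\section{Introduction and formulation of the main results.}
\label{s:intro}
This paper concerns the amount of boundary observation which is needed to recover the solutions of
\begin{equation}
\label{wave}
\begin{aligned}
u_{tt}-\Delta u&=0 &\qquad&\text{in }\Omega\times(0,T)\,,\\
u&=0 &&\text{on }\partial\Omega\times(0,T)\,,\\
(u,u_t)|_{t=0}&=(u_0,u_1)\in H^1_0(\Omega)\times L^2(\Omega)\,,
\end{aligned}
\end{equation}
when the observed part of the boundary may change freely with time. Here $\Omega\subset\R^d$ is a domain, that is, a bounded connected open set, and is of class $C^2$ or convex. The energy is $E_0=\frac12\int_\Omega(|\nabla u_0|^2+|u_1|^2)\,dx$. We write $|\cdot|$ for the volume of a domain, for the area of a hypersurface, and for the measure $\mathcal H^{d-1}\otimes\mathcal L^1$ on $\partial\Omega\times\R$. The unit ball and sphere of $\R^d$ are $B^d$ and $S^{d-1}$.

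\begin{definition}[Least measure of observation]
A measurable set $\Sigma\subset\partial\Omega\times(0,T)$ is an \textit{observability set}, with constant $c>0$, if all solutions of \eqref{wave} satisfy
\begin{equation}
\label{obs}
\int_\Sigma|\partial_\nu u|^2\,d\mathcal H^{d-1}dt\geq c\,E_0\,.
\end{equation}
We denote by $m(\Omega)$ the infimum of $|\Sigma|$ over all finite $T$ and all observability sets $\Sigma$.
\end{definition}

For the string $\Omega=(0,\pi)$, Agresti, Andreucci and Loreti \cite[Theorem 1.3, Corollary 1.4]{AAL} characterize by a covering condition the alternating observations for which \eqref{obs} holds. Each of them has total duration at least $2\pi=2|\Omega|$, and can be thinned to exactly this duration. For $d>1$ they give sufficient conditions only \cite[Theorems 1.13 and 5.3]{AAL}; see also \cite{AAL2}. Their observability sets are
\begin{equation}
\label{Sigmaphi}
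\Sigma_\varphi=\{(x,t)\in\partial\Omega\times(0,T)\,:\,(x-\varphi(t))\cdot\nu>0\}\,,
\end{equation}
where $\varphi:[0,T]\to\R^d$ is a suitable curve, whose total variation $V_0^T(\varphi)$ satisfies
\begin{equation}
\label{Tphi}
T>\max_{\overline\Omega}|x-\varphi(0)|+V_0^T(\varphi)+\max_{\overline\Omega}|x-\varphi(T)|\,.
\end{equation}
All these sets have measure greater than $2d|\Omega|$ (Proposition \ref{p:multiplier}). This agrees with the one-dimensional threshold, and one may guess that $2d|\Omega|$ is the threshold in every dimension. We show that the guess is right for the ball and wrong in general, and we find the true constant. It is
\begin{equation*}
\kappa_d:=\frac{|S^{d-1}|}{|B^{d-1}|}\,;\qquad \kappa_1=2\,,\quad\kappa_2=\pi\,,\quad\kappa_3=4\,,\quad\kappa_d\sim\sqrt{2\pi d}\,.
\end{equation*}
From now on $d\geq2$, so that $\kappa_d<2d$.

\subsection{Lower bounds}
The first result relates the measure of an observability set to its constant.

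\begin{theorem}
\label{t:lower}
Let $\Omega$ be a domain of class $C^2$ or convex, and let $\Sigma$ be an observability set with constant $c$. Then
\begin{equation}
\label{lower}
|\Sigma|\int_{B^{d-1}}\min\Big\{1,\frac4c\sqrt{1-|\eta|^2}\Big\}\,d\eta\;\geq\;|S^{d-1}|\,|\Omega|\,.
\end{equation}
In particular $|\Sigma|>\kappa_d|\Omega|$.
\end{theorem}

On the ball, the covering condition of \cite{AAL} remains necessary along almost every diameter.

\begin{theorem}
\label{t:ball}
Let $\Omega=B^d$ and let $\Sigma$ be an observability set with constant $c$. Then
\begin{equation}
\label{cover}
\#\{k\in\Z\,:\,((-1)^kx,t+2k)\in\Sigma\}\geq c/4
\end{equation}
for almost every $(x,t)\in S^{d-1}\times(0,2)$. Moreover $m(B^d)=2d|B^d|$.
\end{theorem}

So on the ball no motion of the sensors, over however long a time, improves on watching the whole sphere for a time slightly larger than the diameter.

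\subsection{Optimality of the constant}
The next theorem is our main result.

\begin{theorem}
\label{t:sharp}
Let $\Omega_0$ be a domain of class $C^2$ or convex, and let $\varepsilon>0$. There are a domain $\Omega$ with real analytic boundary and an open observability set $\Sigma\subset\partial\Omega\times(0,T)$ for $\Omega$, such that
\begin{equation*}
\Omega_0\subset\Omega\subset\Omega_0+\varepsilon B^d\,,\qquad T\leq\diam\Omega_0+\varepsilon\,,\qquad|\Sigma|\leq\kappa_d|\Omega_0|+\varepsilon\,.
\end{equation*}
\end{theorem}

Together with Theorem \ref{t:lower}, it gives the following.

\begin{corollary}
\label{c:inf}
The infimum of $|\Sigma|/|\Omega|$, over all domains of class $C^2$ and all their observability sets, equals $\kappa_d$ and is not attained.
\end{corollary}

The boundary in Theorem \ref{t:sharp} is lined with small cavities which work like a compound eye. Each cavity sorts the incoming rays by direction, and concentrates each narrow beam on its own sensor. A sensor is then switched off as soon as the time exceeds the length of the chord along which its beam arrives. This is where the variability of $\Sigma$ in time is used.

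\begin{remark}
The domains so obtained depend on $\varepsilon$ and are not convex. We do not claim that $m(\Omega)=\kappa_d|\Omega|$ for some fixed domain, nor that $\kappa_d$ is optimal among convex domains.
\end{remark}

\begin{remark}[Earlier work]
The geometric control condition of \cite{BLR,BG} was extended to time-dependent sets by Le Rousseau, Lebeau, Terpolilli and Tr\'elat \cite{LLTT}. They deduce that \textit{interior} observability sets can have arbitrarily small measure \cite[Corollary 1.12]{LLTT}. Theorem \ref{t:lower} shows that this fails on the boundary. Fixed boundary sensors are optimized for a spectral criterion in \cite{PTZ}, and moving interior supports for a string in \cite{BCM}. In \cite{HKT}, small moving caps on the sphere recover the energy in the Ces\`aro sense, over an infinite time. We know of no earlier determination of the best constant in Corollary \ref{c:inf} for any $d\geq2$.
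\end{remark}

\begin{remark}[Origin of the tools]
The number $\kappa_d$ is the classical constant of the mean chord formula \cite{Santalo}. The non-strict bound $|\Sigma|\geq\kappa_d|\Omega|$ is what this formula predicts if every ray has to meet $\Sigma$. Our proof of Theorem \ref{t:lower} uses no billiard flow. It adapts Landau's dimension count for sampling sets \cite{Landau}, and so it covers measurable sets and boundaries of low regularity. The construction borrows three devices: the cone concentrator of nonimaging optics \cite{Williamson,WMB}, reflectors made of ellipsoids with a common focus \cite{KO}, and Plakhov's packing of mushroom-shaped hollows along a boundary \cite{Plakhov}. In our problem no ray may be lost, however small the measure of the exceptional rays.
\end{remark}

\paragraph{\textbf{Overview}}
Section \ref{s:prelim} collects the known results which we use. Theorems \ref{t:lower} and \ref{t:ball} are proved in Section \ref{s:lower}. In Section \ref{s:cell} we build one cavity, and in Section \ref{s:sharp} we prove Theorem \ref{t:sharp}. Section \ref{s:appl} contains consequences and open questions.

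By the duality of \cite{Lions} (cf.\ \cite[Theorem 1.15]{AAL}), $\Sigma$ is an observability set exactly when every state in $L^2(\Omega)\times H^{-1}(\Omega)$ can be driven to rest at time $T$ by a Dirichlet control in $L^2(\Sigma)$. All the statements above are therefore also statements on the support of boundary controls.

\section{Preliminary results}
\label{s:prelim}
For $\Omega$ of class $C^2$ or convex, the solutions of \eqref{wave} have $\partial_\nu u\in L^2(\partial\Omega\times(0,T))$; see \cite[Theorem 2.2]{AAL}. We also have \cite{Grisvard} that the Dirichlet eigenfunctions belong to $H^2(\Omega)$, and that
\begin{equation}
\label{H2}
\|D^2v\|_{L^2}\leq C_\Omega\|\Delta v\|_{L^2}\,,\qquad v\in H^2(\Omega)\cap H^1_0(\Omega)\,.
\end{equation}
The constants in \eqref{obs} and \eqref{H2} do not change when space and time are dilated by the same factor. Inequality \eqref{obs} extends to complex solutions and is invariant under translations in time. By Weyl's law, the number of Dirichlet eigenvalues not exceeding $\lambda^2$ is $(2\pi)^{-d}|B^d||\Omega|\lambda^d+o(\lambda^d)$.

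To prove observability we use the following theorem.

\begin{theorem}[{\cite[Section 4]{LLTT}}]
\label{t:LLTT}
Let $\Omega$ be a $C^\infty$ domain such that no straight line has a contact of infinite order with $\partial\Omega$. Let $\Sigma\subset\partial\Omega\times(0,T)$ be open and let $T'<T$. Suppose that every generalized ray meets $\Sigma$ at a nondiffractive point, at some time in $(0,T')$. Then $\Sigma$ is an observability set.
\end{theorem}

The hypothesis on contacts holds when $\partial\Omega$ is analytic, since $\partial\Omega$ is compact and contains no line. We need only these properties of generalized rays: they move in $\overline\Omega$ with unit speed; they are straight in $\Omega$ and near diffractive points; and at transversal points, which are nondiffractive, they are reflected specularly.

The dimension count rests on an elementary fact.

\begin{lemma}
\label{l:count}
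Let $h_1,\dots,h_n\in\CC^N$ and let $r$ be a nonnegative Hermitian form on $\CC^N$. If $c|a|^2\leq\sum_i|a\cdot h_i|^2+r(a)$ for all $a\in\CC^N$, then
\begin{equation*}
cN\leq\sum_i\min\{c,|h_i|^2\}+\tr r\,.
\end{equation*}
\end{lemma}
\begin{proof}
Suppose that $|h_i|^2>c$ exactly for $i\leq p$. The equations $a\cdot h_i=0$, $i\leq p$, define a subspace of dimension at least $N-p$. Summing the hypothesis over an orthonormal basis of it gives $c(N-p)\leq\sum_{i>p}|h_i|^2+\tr r$.
\end{proof}

\section{Lower bounds}
\label{s:lower}
Let $\Sigma$ be as in Theorem \ref{t:lower}. Fix $\theta\in(0,1/4)$ and $\varepsilon\in(0,1)$. In this section $C$ depends only on $\Omega$, $T$ and $c$, while $C'$ may also depend on $\theta$ and $\varepsilon$.

For large $\lambda$, let $\psi_1,\dots,\psi_N$ be the orthonormal Dirichlet eigenfunctions of $\lambda\Omega$ with $-\Delta\psi_j=\mu_j^2\psi_j$ and $1-\theta\leq\mu_j\leq1$. By Weyl's law,
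\begin{equation}
\label{N}
N=(2\pi)^{-d}|B^d||\Omega|\big(1-(1-\theta)^d\big)\lambda^d+o(\lambda^d)\,.
\end{equation}
Consider the $\CC^N$-valued function
\begin{equation*}
U(x,t)=\big(\mu_j^{-1}e^{i\mu_jt}\psi_j(x)\big)_{j=1}^N\,.
\end{equation*}
The solution $a\cdot U$ has energy $|a|^2$, so
\begin{equation}
\label{obsU}
c|a|^2\leq\int_{\lambda\Sigma}|a\cdot\partial_\nu U|^2\,,\qquad a\in\CC^N\,.
\end{equation}
The Dirichlet heat kernel is dominated by the free one, whence $\sum_j|\psi_j|^2\leq e(4\pi)^{-d/2}$. Apply Caccioppoli's inequality to $\psi_j$, apply \eqref{H2} to $\psi_j$ times a cutoff function, and sum over $j$. For each ball $B$ of radius one we get
\begin{equation}
\label{local}
|U|\leq C\,,\qquad\int_{B\cap\lambda\Omega}\big(|\nabla U|^2+|D^2U|^2\big)\,dx\leq C\,.
\end{equation}

By a \textit{chart} we mean an open set with Cartesian coordinates $(y,z)\in\R^{d-1}\times\R$, in which $\Omega$ is the epigraph of a Lipschitz function. In the dilated chart $\lambda\Omega=\{z>g(y)\}$, and $g$ has the same Lipschitz constant. We always work within a bounded distance of the dilate of a compact subset of the chart, so for large $\lambda$ we do not leave the dilated chart. Set
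\begin{equation*}
V(y,z,t)=U(y,g(y)+z,t)\,,\qquad H(y,t)=V_z(y,0,t)\,.
\end{equation*}
Then $V_{tt}=\dive(A\nabla V)$ for $z>0$, with $|A-I|\leq C(|\nabla g|+|\nabla g|^2)$, and
\begin{equation}
\label{jac}
|a\cdot\partial_\nu U|^2\,d\mathcal H^{d-1}=(1+|\nabla g|^2)^{3/2}|a\cdot H|^2\,dy\,.
\end{equation}

\begin{lemma}
\label{l:equi}
For $0<s\leq1$ let $H_s=2s^{-2}\int_0^sV\,dz$. On every unit cube $q$ in the variables $(y,t)$,
\begin{equation}
\label{Hs}
|H_s|\leq C/s\,,\qquad\int_q|H-H_s|^2\leq Cs\,,
\end{equation}
where $C$ depends also on a bound for $|\nabla g|$. Moreover, for large $\lambda$ and every measurable $F\subset\partial\Omega\times(0,T)$,
\begin{equation}
\label{equi}
\int_{\lambda F}|\partial_\nu U|^2\leq C|F|^{1/3}\lambda^d\,.
\end{equation}
\end{lemma}
\begin{proof}
Since $V=0$ at $z=0$, Taylor's formula gives $|H-H_s|^2\leq s\int_0^s|V_{zz}|^2dz$. As $V_{zz}$ is $U_{zz}$ in the new variables, \eqref{Hs} follows from \eqref{local}. Now fix a finite atlas. The set $\lambda(\partial\Omega\times(0,T))$ lies over at most $C\lambda^d$ unit cubes, so the left hand side of \eqref{equi} is at most $C(s+s^{-2}|F|)\lambda^d$. Take $s=\min\{1,|F|^{1/3}\}$.
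\end{proof}

Next let $L$ be a large integer, and consider a chart with $|\nabla g|\leq L^{-d}$. Let $Q$ be a cube of side $L$ in the variables $(y,t)$. Choose $\chi=\chi_1(y)\chi_2(t)\in C_c^\infty(Q)$, with $0\leq\chi_i\leq1$, such that $\chi=1$ on $Q$ outside a set of measure $\varepsilon L^d$. We may take the first and second derivatives of the $\chi_i$ bounded by $C'L^{-1}$ and $C'L^{-2}$. Define
\begin{equation*}
h_{Q,k}=L^{-d/2}\int_Q\chi H\,e^{-i(\eta\cdot y+\tau t)}\,dy\,dt\in\CC^N\,,\qquad k=(\eta,\tau)\in\frac{2\pi}L\Z^d\,,
\end{equation*}
and
\begin{equation*}
R=\{(\eta,\tau)\,:\,|\eta|\leq1+\theta\,,\ 1-\theta-\theta^2\leq\tau\leq1+\theta^2\}\,.
\end{equation*}

\begin{lemma}
\label{l:coeff}
For $\lambda$ large, the following holds uniformly in $Q$:\\
$i)$ $\sum_{k\notin R}|h_{Q,k}|^2\leq C'L^{d-1/4}$;\\
$ii)$ if $k\in R$ and $|\eta|\leq1-3\theta$, then $|h_{Q,k}|^2\leq4(1+\theta)^2\sqrt{1-|\eta|^2/\tau^2}+C'/L$.
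\end{lemma}
\begin{proof}
$i)$ By \eqref{Hs} with $s=1$ we have $\int_Q|H|^2\leq CL^d$. The $j$-th component of $H$ is $e^{i\mu_jt}$ times a function of $y$. Parseval's identity gives
\begin{equation*}
\sum_{k}\sum_j|\tau-\mu_j|^2|(h_{Q,k})_j|^2=\int_Q|\chi_t|^2|H|^2\leq C'L^{d-2}\,.
\end{equation*}
So the terms with $\tau\notin[1-\theta-\theta^2,1+\theta^2]$ contribute at most $C'L^{d-2}$.

To treat $|\eta|>1+\theta$, fix $t$. Let $\zeta=\chi_1(y)\chi_3(z)$, where $\chi_3=1$ on $[0,1]$, $\chi_3=0$ on $[L,\infty)$, and $\chi_3$ obeys the same bounds as $\chi_1$. For $z>0$,
\begin{multline*}
(\Delta+\mu_j^2)(\zeta V_j)=\dive\big(\zeta(I-A)\nabla V_j\big)-\nabla\zeta\cdot(I-A)\nabla V_j\\+2\nabla\zeta\cdot\nabla V_j+V_j\Delta\zeta\,.
\end{multline*}
Let $v_j$ be the extension of $\zeta V_j$ which is odd in $z$, regarded as an $H^1$ function on $(\R/L\Z)^{d-1}\times\R$. The odd part of a test function vanishes at $z=0$, so the extension creates no boundary term. By \eqref{local},
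\begin{equation*}
\sum_j\|(\Delta+\mu_j^2)v_j\|_{H^{-1}}^2\leq C'L^{d-2}\,.
\end{equation*}
Let $\Pi$ be the projection on the frequencies $|\eta|>1+\theta$. At these frequencies $1+|\eta|^2+\xi^2\leq C'(|\eta|^2+\xi^2-\mu_j^2)$ for all real $\xi$. Hence $\sum_j\|\Pi v_j\|_{L^2}^2\leq C'L^{d-2}$, and by the Cauchy--Schwarz inequality
\begin{equation*}
\|\Pi(\chi_1H_s)\|_{L^2(dy)}^2\leq C's^{-3}L^{d-2}\,.
\end{equation*}
Integrate in $t$ and use \eqref{Hs}. The terms with $|\eta|>1+\theta$ contribute at most $C's^{-3}L^{d-1}+CsL^d$. Take $s=L^{-1/4}$.

$ii)$ Let $|a|=1$ and $v=a\cdot V$. Put $\xi=\sqrt{\tau^2-|\eta|^2}$, so that $\xi\geq\theta$. Let $(t_0,t_0+L)$ be the time interval of $Q$. For $z\geq0$ and $t\geq t_0$ we test the equation with
\begin{equation*}
w=b\,e^{-i(\eta\cdot y+\tau t+\xi z)}\,,\qquad b(y,z,t)=\chi\Big(y-\frac{z\eta}\xi\,,\,t+\frac{z\tau}\xi\Big)\,.
\end{equation*}
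The support of $w$ has diameter at most $C'L$. Since $\tau b_t-\eta\cdot\nabla_yb-\xi b_z=0$, we have $|w_{tt}-\Delta w|\leq C'L^{-2}$. Green's formula gives
\begin{multline*}
\int_{z=0}(1+|\nabla g|^2)v_zw=\int_{t=t_0}(v_tw-vw_t)\\-\iint v\,(w_{tt}-\Delta w)-\iint(A-I)\nabla v\cdot\nabla w\,.
\end{multline*}
At each time $\|v\|_{H^1}\leq C$. Thus the last two integrals are bounded by $C'L^{d/2-1}$. The same bound holds for the term containing $|\nabla g|^2$, and for the error made in replacing $w_t$ by $-i\tau w$. Therefore
\begin{equation*}
L^{d/2}|a\cdot h_{Q,k}|\leq\|(v_t+i\tau v)(t_0)\|_{L^2}\,\|w(t_0)\|_{L^2}+C'L^{d/2-1}\,.
\end{equation*}
By orthonormality, the first norm is at most $\max_j(1+\tau/\mu_j)\leq2(1+\theta)$. A change of variables gives $\|w(t_0)\|_{L^2}^2\leq L^d\xi/\tau$. Taking the supremum over $a$ proves $ii)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
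Almost every point of $\partial\Omega$ lies in a chart with $|\nabla g|\leq L^{-d}$. For convex $\Omega$ this holds because the subdifferential of a convex function is continuous at each point of differentiability. So there are finitely many disjoint compact sets $K_i\subset\Sigma$, each lying over one such chart, with $|\Sigma\setminus\bigcup K_i|\leq\varepsilon$.

In the $i$-th chart take the cubes of a grid of side $L$ which meet the projection of $\lambda K_i$. Since the $K_i$ are compact, the total number of cubes is at most $(|\Sigma|+o(1))(\lambda/L)^d$ as $\lambda\to\infty$. Let $F$ consist of $\Sigma\setminus\bigcup K_i$ and of those points of the $K_i$ whose dilates project to points where $\chi<1$. Then $|F|\leq C\varepsilon$ for large $\lambda$. Put $b_L=(1+L^{-2d})^{3/2}$. By \eqref{obsU}, \eqref{jac} and Parseval's identity,
\begin{equation*}
c|a|^2\leq b_L\sum_Q\sum_{k\in R}|a\cdot h_{Q,k}|^2+r(a)\,,
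\end{equation*}
where
\begin{equation*}
r(a)=\int_{\lambda F}|a\cdot\partial_\nu U|^2+b_L\sum_Q\sum_{k\notin R}|a\cdot h_{Q,k}|^2\,.
\end{equation*}
Lemmas \ref{l:equi} and \ref{l:coeff} give $\tr r\leq(C\varepsilon^{1/3}+C'L^{-1/4})\lambda^d$. Define on $R$
\begin{equation*}
M_\theta(\eta,\tau)=\begin{cases}\min\big\{1,\frac4c(1+\theta)^2\sqrt{1-|\eta|^2/\tau^2}\big\}&\text{if }|\eta|\leq1-3\theta\,,\\ 1&\text{otherwise.}\end{cases}
\end{equation*}
By Lemma \ref{l:count} and Lemma \ref{l:coeff} $ii)$,
\begin{equation*}
\lim_{\lambda\to\infty}\frac N{\lambda^d}\leq b_L\frac{|\Sigma|}{L^d}\sum_{k\in R}M_\theta(k)+C\varepsilon^{1/3}+C'L^{-1/4}\,.
\end{equation*}
The sum is a Riemann sum. Let $L\to\infty$, then $\varepsilon\to0$, and use \eqref{N}:
\begin{equation*}
|B^d||\Omega|\big(1-(1-\theta)^d\big)\leq|\Sigma|\int_RM_\theta\,d\eta\,d\tau\,.
\end{equation*}
Divide by $\theta$ and let $\theta\to0$. Since $d|B^d|=|S^{d-1}|$, we obtain \eqref{lower}. The integrand in \eqref{lower} is less than one near $|\eta|=1$, whence the strict inequality.
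\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ball}]
Let $Y_{l,m}$ be an orthonormal basis of spherical harmonics, $l$ being the degree. The Dirichlet frequencies of the ball are the positive zeros $j_{l,k}$ of the Bessel functions $J_{l+d/2-1}$. For fixed $l$ they satisfy \cite[\S15.53]{Watson}
\begin{equation*}
j_{l,k}=\pi\Big(k+\frac l2+\frac{d-3}4\Big)+o(1)\,,\qquad k\to\infty\,.
\end{equation*}
By Rellich's identity, the normalized eigenfunctions $\psi_{l,m,k}$ can be chosen so that $\partial_\nu\psi_{l,m,k}=\sqrt2\,j_{l,k}Y_{l,m}$. Given finitely many numbers $a_{l,m,k}$, with $k\in\Z$, apply \eqref{obs} to
\begin{equation*}
\sum a_{l,m,k}\,j_{l,k+n}^{-1}\,e^{ij_{l,k+n}t}\,\psi_{l,m,k+n}
\end{equation*}
and let $n\to\infty$. With $F(x,t)=\sum a_{l,m,k}Y_{l,m}(x)e^{i\pi(k+l/2)t}$, we get
\begin{equation*}
2\int_\Sigma|F|^2\geq c\sum|a_{l,m,k}|^2=\frac c2\int_{S^{d-1}\times(0,2)}|F|^2\,.
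\end{equation*}
Let $\mathcal N(x,t)$ be the left hand side of \eqref{cover}; it is a bounded function. Since $F(-x,t+2)=F(x,t)$, we have $\int_\Sigma|F|^2=\int_{S^{d-1}\times(0,2)}\mathcal N|F|^2$. The functions $F$ are dense in $L^2(S^{d-1}\times(0,2))$, and \eqref{cover} follows.

As $\mathcal N$ takes integer values, $|\Sigma|=\int\mathcal N\geq2|S^{d-1}|=2d|B^d|$. Conversely, $S^{d-1}\times(0,T)$ is an observability set for each $T>2$; see \cite{Lions}, or take $\varphi\equiv0$ in \cite[Theorem 1.13]{AAL}.
\end{proof}

\section{A cavity which sorts the rays}
\label{s:cell}
We call an open set $G$ with Lipschitz boundary \textit{piecewise smooth} if $\partial G$ is $C^\infty$ outside a compact set $Z\subset\partial G$ with $|Z|=0$. We refer to $Z$ as the \textit{edges}. In this section $Q=(-\frac12,\frac12)^{d-1}$ is identified with $Q\times\{0\}$, and $C$ depends only on $d$. The norm $\|f\|_{Lip}$ is the sum of $\sup|f|$ and the Lipschitz constant of $f$.

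\begin{proposition}
\label{p:cell}
Let $\beta\in(0,1)$ and $S_0=\partial Q\times[0,\beta]$. There are a bounded open set $W\subset\{x_d>0\}$, a time $t_W$, unit vectors $\omega_1,\dots,\omega_n$ and compact sets $S_1,\dots,S_n\subset\partial W$ with the following properties.\\
$i)$ $W\cap\{x_d<\beta\}=Q\times(0,\beta)$. The set $W\cup Q\cup\{x_d<0\}$ is connected and piecewise smooth, with edges $Z_W$ such that $\partial Q\subset Z_W\subset\partial W$.\\
$ii)$ Let a billiard trajectory enter $W$ through $Q$ with direction $\omega$. Within time $t_W$, before leaving $W$ and after transversal reflections only, it does one of the following:
\begin{itemize}
\item it reaches $Z_W$, or its reflection points converge to a point of $Z_W$;
\item it hits $S_0\setminus Z_W$ transversally;
\item it hits $S_j\setminus Z_W$ transversally, for some $j\geq1$ with $|\omega-\omega_j|\leq\beta$.
\end{itemize}
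$iii)$ For every Lipschitz function $f\geq0$ on $S^{d-1}$,
\begin{equation}
\label{cost}
\sum_{j=1}^n|S_j|f(\omega_j)\leq\frac1{|B^{d-1}|}\int_{S^{d-1}}f(\omega)(\omega\cdot e_d)_+\,d\omega+C\beta\|f\|_{Lip}\,.
\end{equation}
\end{proposition}

\begin{proof}
We build a dome of radius about one over the floor $\{x_d=0\}$. It is entered through the neck $\delta Q\times(-\beta\delta,0]$. At the end we translate the figure by $\beta\delta e_d$ and dilate it by $1/\delta$. Given $\beta$, we choose in this order: a family of spherical caps, a large number $\Lambda$, a small number $s$, and a small number $\delta$.

\textbf{Step 1. The directions.} Put $\beta_0=\beta/\sqrt d$ and $\alpha=\beta_0/8$. A trajectory which touches the wall of the neck falls under one of the first two alternatives in $ii)$. Any other trajectory reaches a point $y\in\delta Q$, and its direction belongs to
\begin{equation*}
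\Theta=\{\omega\in S^{d-1}\,:\,\omega\cdot e_d\geq\beta_0\}\,.
\end{equation*}
Cover $\Theta$ by open caps $D_1,\dots,D_n$, with distinct centres $\omega_j\in\Theta$ and angular radii $\alpha_j\leq\alpha$, so that
\begin{equation}
\label{caps}
\sum_j|D_j|\leq|\Theta|+\beta\,.
\end{equation}
To do so, use Vitali's theorem to fill $\Theta$ with finitely many disjoint open caps, up to a compact remainder $\Theta'$ of small measure. Then add the caps of radius $r$ centred at a maximal $r$-separated subset of $\Theta'$. Their total measure is at most $C|\Theta'|+o(1)$ as $r\to0$.

\textbf{Step 2. The dome.} Let $v=2e_d+5\beta_0^{-1}e_1$, and define
\begin{equation*}
a_j=1-s\cos\alpha_j\,,\qquad b_j=s(v-\omega_j)\,,\qquad F_j(x)=a_j|x|-b_j\cdot x\,.
\end{equation*}
For small $s$, the surface $\{F_j=1\}$ is an ellipsoid of revolution close to $S^{d-1}$. Its foci are $0$ and
\begin{equation}
\label{foci}
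p_j=\frac{2b_j}{a_j^2-|b_j|^2}=2s(v-\omega_j)+O(s^2)\,.
\end{equation}
The dome is the convex set $K=\{\max_jF_j<1\}\cap\{x_d>0\}$. With $\hat x=x/|x|$ we have
\begin{equation}
\label{power}
F_j(x)=|x|-s\,v\cdot x+s|x|\,(\omega_j\cdot\hat x-\cos\alpha_j)\,.
\end{equation}
The points of $\partial K$ where two of the $F_j$ equal $1$ form a null set, since the $\omega_j$ are distinct. We count them among the edges.

The half-line from $y\in\delta Q$ with direction $\omega\in\Theta$ leaves $K$ transversally, at a point $x$ with $\hat x=\omega+O(\delta)$. For small $\delta$ the vector $\hat x$ lies in one of the caps. If $x$ is not on an edge, then $F_j(x)=1$ for exactly one $j$. This index maximizes the bracket in \eqref{power}, so the bracket is positive and $\hat x\in D_j$. Let $\omega'$ be the reflected direction. Since $\omega'=-\omega+O(s+\delta)$,
\begin{equation}
\label{angles}
\angle(\omega,\omega_j)\leq\alpha_j+O(\delta)\,,\qquad\angle(-\omega',\omega_j)\leq\alpha_j+O(s+\delta)\,.
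\end{equation}
For small $s$ and $\delta$ both angles are at most $2\alpha\leq\beta$.

The ray reflected by the ellipsoid $\{F_j=1\}$ meets the hyperplane $p_j+\omega_j^\perp$ at a point $p_j+Y(y,\omega,s)$. The function $Y$ is smooth for $y$ and $s$ near $0$ and $\angle(\omega,\omega_j)\leq2\alpha$. By the focal property, $Y(0,\omega,s)=0$. For $s=0$ the mirror is the unit sphere. A ray with direction $\omega_j$ and small offset $y\perp\omega_j$ hits it at $\omega_j+y+O(|y|^2)$, and leaves in the direction $-\omega_j-2y+O(|y|^2)$. Thus $D_yY(0,\omega_j,0)=-\pi_j$, where $\pi_j$ is the orthogonal projection on $\omega_j^\perp$. It follows that $|D_yY(0,\omega,0)+\pi_j|\leq C\beta$. So, for small $s$ and $\delta$,
\begin{equation*}
|Y+\pi_jy|\leq C\beta|y|\,.
\end{equation*}
As $Q=-Q$, the point $Y/\delta$ lies in the closed $C\beta$-neighbourhood $E_j'$ of $\pi_jQ$ in $\omega_j^\perp$. We have $|\pi_jQ|=\omega_j\cdot e_d$. Hence we can fix, independently of $s$ and $\delta$, an open convex polytope $E_j\subset\omega_j^\perp$ such that
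\begin{equation}
\label{Ej}
E_j'\subset E_j\,,\qquad|E_j|\leq\omega_j\cdot e_d+C\beta\,.
\end{equation}

\textbf{Step 3. The funnels.} In this step we use the coordinates $(x-p_j)/\delta$. Consider the pyramid with base $E_j$ and apex $q=-\Lambda\omega_j$. Put $r_j=(1+\beta)\sin\alpha_j<1/2$. The funnel $\Phi_j$ is the part of the open pyramid where $(x-q)\cdot\omega_j>\Lambda r_j$, together with the base $E_j$. Its closed bottom, where $(x-q)\cdot\omega_j=\Lambda r_j$, is the set $S_j$. In these coordinates, which have the final scale,
\begin{equation}
\label{Sj}
|S_j|=r_j^{d-1}|E_j|\,.
\end{equation}

Let a trajectory $\gamma$ enter the funnel at time $0$, at a point $w\in E_j'$, with a direction $\omega'$ as in \eqref{angles}. For small $s$ and $\delta$ we have $\sin\angle(-\omega',\omega_j)\leq(1+\beta/2)\sin\alpha_j$. If $\Lambda$ is large, the distance $\rho$ of $q$ from the initial line of $\gamma$ therefore satisfies
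\begin{equation*}
\rho\leq|w|+\Lambda(1+\beta/2)\sin\alpha_j<\Lambda r_j\,.
\end{equation*}
The hyperplanes of the lateral faces pass through $q$. So a reflection on them does not change $(\gamma-q)\cdot\gamma'$. As long as only such reflections occur,
\begin{equation}
\label{radial}
|\gamma(t)-q|^2=\rho^2+(t-t_1)^2\,,\qquad t_1=-(w-q)\cdot\omega'\in[\Lambda/2,2\Lambda]\,.
\end{equation}
Fix $t_0>0$ smaller than half the distance of $E_j'$ from $\partial E_j$. For large $\Lambda$, the trajectory is straight and inside the funnel on $(0,t_0]$, and
\begin{equation*}
|\gamma(t_0)-q|^2=\Lambda^2+|w|^2-2t_0t_1+t_0^2<\Lambda^2\,.
\end{equation*}
The base is at distance $\Lambda$ from $q$, so by \eqref{radial} the trajectory does not return to it before time $t_1$. The whole funnel is at distance at least $\Lambda r_j>\rho$ from $q$, so \eqref{radial} cannot hold up to time $t_1$. Hence before that time $\gamma$ hits $S_j$, or hits an edge, or its reflections accumulate. In the last case the limit point is on an edge, because consecutive reflections occur on different faces. By convexity, all hits off the edges are transversal.

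\textbf{Step 4. The funnels do not obstruct the beams.} We return to the original coordinates. Each funnel is carved into the top of a thin pillar
\begin{equation*}
P_j=\{p_j+\delta w-r\omega_j\,:\,w\in2\overline{E_j}\,,\ r\geq0\}\cap\{x_d\geq0\}\,.
\end{equation*}
The cavity is the union of the neck and of $K\setminus\bigcup_j(P_j\setminus\Phi_j)$. Introduce the sets
\begin{align*}
X_j&=\{p_j-r\omega_j\,:\,r\geq0\}\cap\{x_d\geq0\}\,,\qquad I_0=\{r\omega\,:\,r\geq0\,,\ \omega\in\Theta\}\,,\\
I_i&=\{p_i+r\omega\,:\,r\geq0\,,\ \omega\in S^{d-1},\ \angle(\omega,\omega_i)\leq2\alpha\}\,,\qquad1\leq i\leq n\,.
\end{align*}
The pillar $P_j$ lies within $O(\delta)$ of $X_j$. The incoming segments of Step 2 lie within $O(\delta)$ of $I_0$. The segments reflected by the $i$-th ellipsoid lie within $O(\delta)$ of $I_i$.

We claim that for small $s$ the compact segments $X_j$ are pairwise disjoint, and that $X_j$ is disjoint from the closed cones $I_i$, $0\leq i\leq n$, $i\neq j$. By \eqref{foci}, after dividing by $2s$, it is enough to check this with $v-\omega_j$ in place of $p_j$. The points of $X_j$ are then $v-r\omega_j$ with $1\leq r\leq2/(\omega_j\cdot e_d)\leq 2/\beta_0$. These segments are pairwise disjoint. Their points have height at most $2$ and norm at least $3/\beta_0$, so they are not in $I_0$. Finally, suppose that
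\begin{equation*}
-r\omega_j=-\omega_i+r'\omega\,,\qquad r\geq1\,,\quad r'\geq0\,,\quad\angle(\omega,\omega_i)\leq2\alpha\,.
\end{equation*}
The right hand side has norm at least one, so either $r'=0$ or $r'\geq2\omega\cdot\omega_i\geq3/2$. In the first case $i=j$. In the second case its last component is at least $\frac12\omega_i\cdot e_d-3\alpha>0$, while that of $-r\omega_j$ is negative. The claim is proved.

For small $\delta$, then, the pillars are disjoint from each other, from the neck and from the curved part of $\partial K$. The funnels, which have size $O(\Lambda\delta)$, lie above the floor. No incoming segment meets a pillar. A segment reflected by the $j$-th ellipsoid stays in $K$ by convexity, and meets no $P_i$ with $i\neq j$. It lies in $\{(x-p_j)\cdot\omega_j>0\}$, hence outside $P_j$, until it enters $\Phi_j$. Together with Steps 1--3 this proves $ii)$.

Near each boundary point, the union of the cavity with the half-space below the neck is either convex, or a half-space with a transversal convex prism or frustum added or removed. So its boundary is Lipschitz, and $i)$ holds.

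\textbf{Step 5. The area of the sensors.} Projecting $D_j$ on $\omega_j^\perp$ shows that $|D_j|\geq|B^{d-1}|\sin^{d-1}\alpha_j$. By \eqref{Ej} and \eqref{Sj},
\begin{align*}
|B^{d-1}||S_j|f(\omega_j)&\leq|D_j|\,(\omega_j\cdot e_d+C\beta)f(\omega_j)\\
&\leq\int_{D_j}\big(f(\omega)(\omega\cdot e_d)_++C\beta\|f\|_{Lip}\big)\,d\omega\,.
\end{align*}
By \eqref{caps}, the function $\sum_j\mathbf 1_{D_j}-\mathbf 1_\Theta$ is nonnegative and has integral at most $\beta$. Summing over $j$ gives \eqref{cost}.
\end{proof}

The cavity is much wider than its opening $Q$. Even so, the neck allows the openings to fill almost all of a flat wall. The device is the one used in \cite{Plakhov}.

\begin{lemma}
\label{l:pack}
Let $O$ be a bounded open subset of $\{x_d=0\}$, and let $\varepsilon,\rho>0$. There are finitely many sets $x_k+\rho_kW$, with $x_k\in O$ and $\rho_k\leq\rho$, whose closures are pairwise disjoint and project into $O$, and whose openings $x_k+\rho_kQ$ cover $O$ up to area $\varepsilon$.
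\end{lemma}
\begin{proof}
Choose $M$ so that $\overline W$ projects into $MQ$. Suppose that finitely many copies have been placed, and let $O'$ be $O$ minus their closed openings. Below some height $h>0$ these copies consist only of their necks. Fill half of the area of $O'$ with finitely many disjoint closed cubes $x_k+\rho_kM\overline Q$. Take them so small that $\rho_k\leq\rho$ and $\rho_kW$ has height less than $h$. The new copies $x_k+\rho_k\overline W$ meet neither each other nor the old ones. Their openings cover at least the fraction $M^{1-d}/2$ of $O'$. Finitely many repetitions prove the lemma.
\end{proof}

\section{Optimality of the constant}
\label{s:sharp}
We first reduce Theorem \ref{t:sharp} to a statement on polygonal lines in a piecewise smooth domain $G$ with edges $Z$.

A \textit{path} is a polygonal line $\gamma:[0,t_*]\to\R^d$ of unit speed with finitely many vertices. At each vertex, $\gamma$ arrives transversally from $G$ at a point of $\partial G\setminus Z$ and is reflected specularly. Any other time $t\in[0,t_*]$ with $\gamma(t)\in\partial G$ is called a \textit{contact}. At a contact the path goes straight on, and it may leave $\overline G$.

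\begin{definition}
A compact set $\Sigma_0\subset\partial G\times[0,T]$ is \textit{absorbing} if the following holds. For each $(x,\omega)\in\overline G\times S^{d-1}$ and each neighbourhood $\mathcal U$ of $Z$, there is a path with $t_*\leq T$ which starts from $x$ with direction $\omega$, ends in $\mathcal U$ or outside $\overline G$, and satisfies $(\gamma(t),t)\in\Sigma_0$ at all its contacts.
\end{definition}

\begin{lemma}
\label{l:smooth}
Let $\Sigma_0$ be absorbing and let $\varepsilon>0$. There is an analytic domain $\Omega$, equal to $G$ outside the $\varepsilon$-neighbourhood of $\partial G$, which has an open observability set $\Sigma\subset\partial\Omega\times(0,T+2\varepsilon)$ with $|\Sigma|<|\Sigma_0|+\varepsilon$.
\end{lemma}
\begin{proof}
\textbf{Step 1. Rounding the edges.} Since $G$ is Lipschitz, a partition of unity gives a smooth vector field along which the signed distance from $\partial G$ (positive in $G$) increases at a rate bounded below near $\partial G$. A mollification of the signed distance has the same property. Its zero set $M$ is therefore a smooth hypersurface transversal to the field. In the flow coordinates $(p,z)$ over $M$, the domain $G$ is given near $\partial G$ by $z>g(p)$. The function $g$ is Lipschitz, and it is smooth outside the projection $Z'$ of $Z$, which is a compact null set.

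Let $\psi:M\to[0,1]$ be smooth, equal to $1$ near $Z'$, with support of small area. Let $\tilde g>g$ be smooth, with Lipschitz constant bounded independently of $\psi$, and so close to $g$ that $|\tilde g-g||\nabla\psi|\leq1$. Then $g+\psi(\tilde g-g)$ is smooth, and its Lipschitz constant is bounded independently of $\psi$. It defines a smooth domain $G_1\subset G$ with $\overline{G_1}\cap Z=\emptyset$. The part $\Gamma$ of $\partial G_1$ lying over the support of $\psi$ has area as small as we wish. So we can arrange that the compact set
\begin{equation*}
\Sigma_1=\big(\Sigma_0\cap(\partial G_1\times\R)\big)\cup\big(\Gamma\times[0,T]\big)
\end{equation*}
satisfies $|\Sigma_1|<|\Sigma_0|+\varepsilon$.

For $(x,\omega)\in\overline{G_1}\times S^{d-1}$, take the path corresponding to $\mathcal U=\R^d\setminus\overline{G_1}$. Stop it at its first vertex outside $\overline{G_1}$, if there is one. The remaining vertices lie on $\partial G\cap\partial G_1$, where the two boundaries are tangent. We thus have a path for $G_1$ which ends outside $\overline{G_1}$ and has all its contacts in $\Sigma_1$.

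\textbf{Step 2. Analytic approximation.} Let $\Sigma_2\subset\partial G_1\times(-\varepsilon,T+\varepsilon)$ be an open neighbourhood of $\Sigma_1$ with $|\Sigma_2|<|\Sigma_0|+\varepsilon$. Approximate a defining function of $G_1$ by a polynomial, in $C^2$ on a large ball. This gives an analytic domain $\Omega$ whose boundary is a normal graph over $\partial G_1$, as small as we wish in $C^1$. Let $\Sigma$ be the set corresponding to $\Sigma_2$ on this graph. For a small graph, $|\Sigma|<|\Sigma_0|+\varepsilon$.

Fix one of the paths $\gamma$ of Step 1. Its reflections are transversal. So for nearby initial data, and for a small enough graph, there is a path for $\Omega$ which is uniformly close to $\gamma$ and has one vertex near each vertex of $\gamma$. This path ends outside $\overline\Omega$. By transversality it has no contact in a fixed neighbourhood of the vertex times. Its contacts are therefore close to contacts of $\gamma$, and they lie in $\Sigma$. By the compactness of $\overline{G_1}\times S^{d-1}$, one choice of $\Omega$ works for all data in $\overline\Omega\times S^{d-1}$.

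\textbf{Step 3. Observability.} Consider a generalized ray of $\Omega$, and the path of Step 2 with the same position and forward direction at time $0$. The two coincide as long as all contacts are diffractive points of the ray. The path leaves $\overline\Omega$ and the ray does not. So the ray reaches a nondiffractive contact at some time in $[0,T]$, and this contact is in $\Sigma$. Translate time by $\varepsilon$ and apply Theorem \ref{t:LLTT}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Every neighbourhood of $\overline{\Omega_0}$ contains the closure of a polyhedral Lipschitz domain $P\supset\overline{\Omega_0}$. Fix such a $P$, so close to $\Omega_0$ that
\begin{gather*}
\overline P\subset\Omega_0+\varepsilon B^d\,,\qquad\kappa_d|P|<\kappa_d|\Omega_0|+\varepsilon\,,\\
D:=\diam P<\diam\Omega_0+\varepsilon\,.
\end{gather*}
Let $\sigma\in(0,1)$ and $T=D+3\sigma$. Below $C$ depends only on $P$. We construct a piecewise smooth domain $G$, with $P\subset G\subset P+\sigma B^d$, and an absorbing set $\Sigma_0\subset\partial G\times[0,T]$ such that
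\begin{equation}
\label{goal}
|\Sigma_0|\leq\kappa_d|P|+C\sigma\,.
\end{equation}
For small $\sigma$ the theorem then follows from Lemma \ref{l:smooth}.

\textbf{Step 1. The domain.} For $(x,\omega)\in\partial P\times S^{d-1}$ define the chord length
\begin{equation*}
\ell(x,\omega)=\max\{l\geq0\,:\,[x-l\omega,x]\subset\overline P\}\,.
\end{equation*}
Fubini's theorem gives $\int_{\partial P}\ell(x,\omega)(\omega\cdot\nu)_+\,d\mathcal H^{d-1}=|P|$ for each $\omega$. The function $\ell$ is upper semicontinuous, so it is a decreasing limit of Lipschitz functions. Hence there is a Lipschitz function $f$ with $\ell\leq f\leq D$ and
\begin{equation}
\label{chord}
\int_{\partial P}\int_{S^{d-1}}f(x,\omega)(\omega\cdot\nu)_+\,d\omega\,d\mathcal H^{d-1}\leq|S^{d-1}||P|+\sigma\,.
\end{equation}
Choose $\beta$ with $\beta(2+\|f\|_{Lip})\leq\sigma/2$, and let $W$ be given by Proposition \ref{p:cell}.

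Let $\rho$ be small. In each face of $P$ take a relatively compact open subset of almost full area, and apply Lemma \ref{l:pack} to it, with the outer normal in the role of $e_d$. We get copies $W_k$ of $W$, scaled by factors at most $\rho$. Their openings $Q_k$, centred at points $x_k$, cover $\partial P$ up to area $\sigma$. For small $\rho$ the sets $\overline{W_k}$ are pairwise disjoint, lie in $P+\sigma B^d$, and meet $\overline P$ only in $\overline{Q_k}$. Set
\begin{equation*}
G=P\cup\bigcup_k(Q_k\cup W_k)\,.
\end{equation*}
The edges $Z$ of $G$ are those of $P$ and those of the $W_k$. Denote by $S_{k,j}$ and $\omega_{k,j}$ the sets and directions in $W_k$ which correspond to $S_j$ and $\omega_j$. Then $|S_{k,j}|=|Q_k||S_j|$, and
\begin{equation*}
|\partial G|\leq|\partial P|\,(1+|\partial W|)\,.
\end{equation*}
This last bound does not depend on $\rho$. Put $\tau=\rho(t_W+\diam W)$, and take $\rho$ so small that
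\begin{equation}
\label{rho}
\tau|\partial G|\leq\sigma\,,\qquad2\tau\leq\sigma\,,\qquad\rho\sqrt d\,\|f\|_{Lip}\leq\sigma/2\,.
\end{equation}

\textbf{Step 2. The observation set.} Let $\Gamma$ be the union of $Z$, of $\partial P\setminus\bigcup_kQ_k$, and of the neck walls $S_{k,0}$. Then $|\Gamma|\leq C\sigma$. Define $T_{k,j}=f(x_k,\omega_{k,j})+2\sigma$ and
\begin{equation*}
\Sigma_0=\big(\partial G\times[0,\tau]\big)\cup\big(\Gamma\times[0,T]\big)\cup\bigcup_k\bigcup_{j\geq1}\big(S_{k,j}\times[0,T_{k,j}]\big)\,.
\end{equation*}
The first two parts have measure at most $C\sigma$. By \eqref{cost}, applied to $f(x_k,\cdot)+2\sigma$, the third part has measure at most
\begin{equation*}
\sum_k|Q_k|\Big(\frac1{|B^{d-1}|}\int_{S^{d-1}}f(x_k,\omega)(\omega\cdot\nu)_+\,d\omega+C\sigma\Big)\,.
\end{equation*}
Together with \eqref{chord} and \eqref{rho}, this gives \eqref{goal}.

\textbf{Step 3. The set $\Sigma_0$ is absorbing.} Let $(x,\omega)\in\overline G\times S^{d-1}$, and start with $\gamma(t)=x+t\omega$. All contacts up to time $\tau$ are in $\Sigma_0$. So we are done if $\gamma$ leaves $\overline G$ by that time. Otherwise $\gamma(t_0)\in\overline P$ for some $t_0\in[0,\tau]$, because the $\overline{W_k}$ are disjoint and have diameter less than $\tau$.

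Let $t_1$ be the largest time such that $\gamma([t_0,t_1])\subset\overline P$, and let $x'=\gamma(t_1)$. Then
\begin{equation*}
t_1\leq\tau+\ell(x',\omega)\leq\tau+D\,,
\end{equation*}
and the contacts during $[t_0,t_1]$ lie on $\partial G\cap\overline P\subset\Gamma$. If $x'\in Z$, we stop there. If $x'$ is neither in $Z$ nor in an opening, then $G=P$ near $x'$, and $\gamma$ leaves $\overline G$ just after $t_1$.

In the remaining case $\gamma$ enters some $W_k$ through $Q_k$. We continue it as a billiard trajectory. By Proposition \ref{p:cell} $ii)$, one of three things happens by the time $t_1+\tau<T$. If it reaches or approaches $Z$, we stop it in $\mathcal U$. If it hits $S_{k,0}\subset\Gamma$, we let it pass straight through the wall. Otherwise it hits some $S_{k,j}$ with $|\omega-\omega_{k,j}|\leq\beta$, at a time not exceeding
\begin{equation*}
2\tau+f(x',\omega)\leq2\tau+f(x_k,\omega_{k,j})+(\beta+\rho\sqrt d)\|f\|_{Lip}\leq T_{k,j}\,.
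\end{equation*}
Again we let it pass through the wall. In every case the path ends in $\mathcal U$ or outside $\overline G$, and all its contacts are in $\Sigma_0$.
\end{proof}

\section{Applications and future directions}
\label{s:appl}
We first justify the comparison with the multiplier method made in Section \ref{s:intro}.

\begin{proposition}
\label{p:multiplier}
Let $\Omega$ be of class $C^2$ or convex, and let $\varphi$ satisfy \eqref{Tphi}. Then the set \eqref{Sigmaphi} satisfies $|\Sigma_\varphi|>2d|\Omega|$.
\end{proposition}
\begin{proof}
Let $T_*<T$ be the right hand side of \eqref{Tphi}, and let $\Gamma(t)$ be the section of $\Sigma_\varphi$ at time $t$. Compare $\varphi(t)$ with $\varphi(0)$ and with $\varphi(T)$. The triangle inequality gives $2|x-\varphi(t)|\leq T_*$ on $\overline\Omega$. By the divergence theorem,
\begin{equation*}
d|\Omega|=\int_{\partial\Omega}(x-\varphi(t))\cdot\nu\,d\mathcal H^{d-1}\leq\frac{T_*}2|\Gamma(t)|\,.
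\end{equation*}
Integrate over $(0,T)$.
\end{proof}

The infimum of $|\Sigma|/|\Omega|$ over the sets of \cite{AAL} is thus $2d$, and it is approached on the ball. By Corollary \ref{c:inf}, allowing all observability sets on all domains of class $C^2$ or convex lowers it by exactly the factor $2d/\kappa_d$. This factor is $4/\pi$ for $d=2$ and $3/2$ for $d=3$, and it grows like $\sqrt{2d/\pi}$.

\begin{corollary}
\label{c:cost}
Let $\Omega$ be of class $C^2$ or convex, and let $\Sigma\subset\partial\Omega\times(0,T)$ be an observability set with constant $c$.\\
$i)$ If each time section of $\Sigma$ has area at most $a$, then $T>\kappa_d|\Omega|/a$.\\
$ii)$ If $|\Sigma|\leq(1+\varepsilon)\kappa_d|\Omega|$ with $\varepsilon<1/16$, then $c\leq16\sqrt\varepsilon$.
\end{corollary}
\begin{proof}
Part $i)$ follows from $|\Sigma|\leq aT$. For $ii)$ let $b=\min\{1,c/4\}$. The integrand in \eqref{lower} is at most $1/2$ where $1-|\eta|^2\leq b^2/4$. This region fills at least the fraction $b^2/8$ of $B^{d-1}$. Hence $(1+\varepsilon)(1-b^2/16)\geq1$, so $b^2\leq16\varepsilon<1$ and $c=4b$.
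\end{proof}

So the cost of control must blow up as the threshold is approached. For the string this does not happen: there the threshold is attained, with $c=4$.

\begin{example}
On the cube $\Omega=(0,\pi)^d$, the proof of Theorem \ref{t:ball} applies to each pair of opposite faces. Use the eigenfunctions $\sin((k+n)x_1)\prod_{i\geq2}\sin(l_ix_i)$ and let $n\to\infty$. Their frequencies are $k+n+o(1)$, and their traces on the other faces become negligible. The limit traces on $x_1=0$ and $x_1=\pi$ have moduli $|F(x',t)|$ and $|F(x',t-\pi)|$, with $F$ in a dense class of functions of period $2\pi$ in $t$. So the part of an observability set on each pair of faces has measure at least $2\pi^d$. Therefore $m(\Omega)\geq2d|\Omega|$.
\end{example}

We leave three questions open.
\begin{itemize}
\item What is the infimum of $m(\Omega)/|\Omega|$ over convex domains? Our results place it in $[\kappa_d,2d]$.
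\item Can $\kappa_d$ be approached by constant observation sets $\Gamma\times(0,T)$?
\item Is the exponent $1/2$ in Corollary \ref{c:cost} $ii)$ optimal?
\end{itemize}

\section{Conclusion}
A string needs a total observation time of twice its length, however the observation alternates. For bounded domains of class $C^2$ or convex in dimension $d\geq2$, the corresponding law is $|\Sigma|>\kappa_d|\Omega|$. The larger constant $2d$ of the multiplier method is exact for the ball. Nevertheless, a change of the boundary within an arbitrarily thin layer, combined with a variable observation set, brings the ratio $|\Sigma|/|\Omega|$ arbitrarily close to $\kappa_d$.

\end{document}
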